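# On Fair Shares in the Competitive Secretary Problem with Deferred Selections

Claude

*Autonomous unpublished manuscript*

## Abstract

In the secretary game of Ezra, Feldman and Kupfer, $k$ agents compete over $n$ awards that arrive in random order, and a past award can be selected until someone takes it. Under random tie-breaking, each agent can secure probability $1/k$ of finishing first. We ask what she can secure when the other places carry prizes too. We assume that agents observe only relative ranks and assignments, and that $n$ is large in terms of $k$.

For every nonnegative, nonincreasing prize vector, an agent can guarantee a $1-O(\ln^2k/k)$ fraction of the average prize, even against colluding opponents. For some prize vectors a loss of $\Omega(1/k)$ is unavoidable. The proof rests on a structural result: when prizes depend on an award's rank among all $n$ awards, one symmetric strategy is asymptotically both an equilibrium and a maximin strategy.

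The strategy has to be tailored to the prizes. The best fraction of the average prize that a single strategy guarantees for all prize vectors at once is $(1+o(1))/\ln k$.

## 1 Introduction

In the secretary problem, awards are revealed in random order, and each must be accepted or rejected on the spot. Ezra, Feldman and Kupfer [3] replaced this rule by competition. In their game $k$ agents watch the same sequence, and an award stays available until one of them takes it. For random tie-breaking they give a time-threshold strategy with the following guarantee: whatever the others do, the agent's distribution over the $k$ places is lexicographically at least $(\frac1k,\dots,\frac1k)$.

**Beyond First Place.** A lexicographic guarantee says nothing about the other places once the probability of first place exceeds $1/k$, however slightly. Opponents can exploit this. Before round $n$, the strategy of [3] selects only the best award so far, and it does so at most $1+\ln k$ times in expectation. Suppose the opponents copy it until round $n-2$, and in round $n-1$ divide the best available awards among themselves. Then the agent finishes in the top half with probability only $O(\ln k/k)$.

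Many competitions reward more than the winner, so we attach a prize $u_j$ to place $j$. The *fair share* of an agent is the average prize $\bar u$. By symmetry, no strategy guarantees more. We ask:

> Can an agent guarantee her fair share for every prize vector? Can one strategy do so for all prize vectors?

Deferral creates an obstacle here. With a single prize, only the best award so far has any value. With many prizes, several valuable awards may be available together. The opponents can take all of them in one round, while the agent can select only one.

### 1.1 Our Results and Techniques

All results are for random tie-breaking, for agents who observe only relative ranks and assignments, and for $n$ sufficiently large in terms of $k$.

#### 1.1.1 Known Prizes

**Theorem** (Theorems 3.2 and 3.3). *For every prize vector, each agent can guarantee $(1-O(\ln^2k/k))\bar u$. For all large $k$, there is a prize vector for which she cannot guarantee more than $(1-\Omega(1/k))\bar u$.*

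We pass through a second game, the *rank game*, in which an agent is paid by the rank of her award among all $n$ awards. This can only lower her prize.

**Theorem** (Informal Theorem 3.1). *In the rank game, for every prize vector, there is a symmetric approximate equilibrium whose strategy guarantees the equilibrium payoff against any coalition. Both errors vanish as $n\to\infty$.*

The strategy builds a list of $k$ awards online, without looking at the opponents, and competes for them in order. We show that the obstacle above does not arise along this list. At any moment, at most one award is worth noticeably more than staying in the game, and it is the award that has just arrived. It then remains to bound the welfare of the list. As a by-product, every Nash equilibrium among value-maximizing agents is nearly efficient (Corollary 3.1).

#### 1.1.2 Unknown Prizes

A strategy guarantees $\alpha\bar u$ for all prize vectors if and only if it guarantees, for every $m$, a top-$m$ finish with probability at least $\alpha m/k$. This is the stochastic-dominance analogue of the lexicographic guarantee.

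**Theorem** (Theorem 4.1). *The best such $\alpha$ is $(1+o(1))/\ln k$ as $k\to\infty$.*

The optimal rate is attained by lowering one's standards exponentially in time. For the upper bound, the opponents compete hard for the awards above a secret cutoff and only lightly for those below it. The assignments do not reveal the cutoff, and an agent who reaches below it too often wins an inferior award.

### 1.2 Related Work

**Competing Agents.** The closest work is [3], which proves the winner-take-all guarantee and bounds the welfare of one equilibrium. For winner-take-all prizes, our list uses its thresholds $n/\ell$. Immorlica, Kleinberg and Mahdian [9] and Karlin and Lei [10] study competition for the best award under immediate selections. The objective of outperforming a rival comes from the dueling framework [8].

For immediate selections from known independent distributions, Ezra, Feldman and Kupfer [4] guarantee each agent $\frac1{2k}$ of the expected sum of the top $k$ awards. This is half of the fair share, and it is tight in their model. Gensbittel, Pizarro and Renault [6] characterize the equilibrium payoffs of two agents with recall and i.i.d. awards. Their recursion for the worst equilibrium has the same form as the two-agent case of our recursion (1). The difficulty of several simultaneously attractive awards, treated in Lemma 3.1, is what we have to add for $k$ agents.

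**Preemption and Fair Division.** Moving as soon as leading is as good as following is the rent-equalization principle of Fudenberg and Tirole [5]. It also underlies the moving-knife procedure [1].

**Rank Objectives.** Rank-dependent payoffs for a single decision maker were studied by Mucci [11]. Guarantees for all top-$m$ objectives at once appear, without competition, in [13]. The geometric averaging in Section 4 is a standard device for unknown scales in online search; see [2].

### 1.3 Paper's Structure

Section 2 defines the game. Sections 3 and 4 treat known and unknown prizes, and Section 5 lists open problems. The proof of Lemma 3.1 is in the appendix.

## 2 Model

There are $k\ge2$ agents and $n$ distinct awards, revealed in uniformly random order $v_1,\dots,v_n$. In round $t\le n$, after $v_t$ arrives, each active agent passes or selects an available award among $v_1,\dots,v_t$. Each selected award is assigned to a uniformly random agent among those who selected it, and that agent becomes inactive. After round $n$, play continues without arrivals and without passing until everyone holds an award.

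A history consists of the relative order of the arrived awards and the past assignments. As in [3], it does not include the opponents' unsuccessful selections. Strategies may be randomized.

The *rank* of an award is its position among all $n$ awards, with $1$ the best. The *place* of an agent is the position of her award among the $k$ assigned awards. A *prize vector* satisfies $1=u_1\ge\dots\ge u_k\ge0$. We set $u_j=0$ for $j>k$ and $\bar u=\frac1k\sum_ju_j$, and we write $u(a)=u_{\mathrm{rank}(a)}$.

- In the *place game*, an agent in place $j$ receives $u_j$.
- In the *rank game*, an agent holding award $a$ receives $u(a)$.

Place is at most rank, so the place game always pays at least as much as the rank game.

**Guarantees.** A strategy *guarantees* $g$ if its expected prize is at least $g$ against all strategies of the others. Our positive results allow the opponents to share randomness. Our negative results use opponents who randomize independently.

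**Notation.** A quantity is *negligible* if it is $O(n^{-1/2}\ln^cn)$, where $c$ and the implied constant depend only on $k$. We write $A\lesssim B$ if $A\le B$ up to a negligible error, and $A\approx B$ if this holds in both directions. All other implied constants are absolute, and $o(1)$ refers to $k\to\infty$. Let $L=\ln k$.

Let $\rho_t$ be the relative rank of $v_t$ among $v_1,\dots,v_t$. The $\rho_t$ are independent, and $\rho_t$ is uniform on $[t]$. Let $X_t(m)$ be the number of the top $m$ awards that arrive by time $t$. The set of arrived awards is independent of $\rho_1,\dots,\rho_t$. An award with relative rank $r$ at time $t$ has rank at most $m$ if and only if $X_t(m)\ge r$. The Chernoff and Bernstein bounds for $\mathrm{Bin}(m,t/n)$ also hold for $X_t(m)$ [7, Theorem 4].

## 3 Known Prizes

### 3.1 The List

The *value* $V_t(r)$ of an award $a$ with relative rank $r$ at time $t$ is the conditional expectation of $u(a)$. It is nonincreasing in $r$, vanishes for $r>k$, and is at most $kt/n$. The value of a fixed award is a martingale:
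$$V_t(r)=\tfrac r{t+1}V_{t+1}(r+1)+\big(1-\tfrac r{t+1}\big)V_{t+1}(r).$$
In particular, $V_t(r)\le V_{t+1}(r)\le V_t(r)+k/t$.

Let $t_0=\lceil\sqrt n\rceil$. Up to time $t_0$ all values are negligible. Call $v_t$ *relevant* if $\rho_t\le k$. After $t_0$, each arrival is relevant with negligible probability.

A *state* is a triple $(t,\ell,R)$ with $t_0\le t\le n$. Here $\ell\in[k]$ is the number of awards still to be listed, and $R\subseteq[k]$ is the set of relative ranks, up to $k$, of the unlisted awards. Let $V_t(R)=V_t(\min R)$ and $R^-=R\setminus\{\min R\}$, with $V_t(\emptyset)=0$ and $\emptyset^-=\emptyset$. An arrival of relative rank $s$ turns $R$ into
$$R\oplus s=\big(\{r\in R:r<s\}\cup\{s\}\cup\{r+1:r\in R,\ r\ge s\}\big)\cap[k].$$
Write $Q\succeq R$ if $|Q\cap[j]|\ge|R\cap[j]|$ for all $j\le k$. Both operations preserve this order. Moreover, $R\oplus s\succeq R$ and $R^-\oplus s\succeq(R\oplus s)^-$.

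We define a payoff $H$ by recursion. For $\ell\ge2$, the *continuation payoff* is $C_t(\ell,R)=H_t(\ell-1,R^-)$. A state is *taking* if $t=n$, or if $\ell\ge2$ and $V_t(R)>C_t(\ell,R)$. Otherwise it is *waiting*. Set
$$H_t(\ell,R)=\begin{cases}\frac1\ell V_t(R)+\big(1-\frac1\ell\big)C_t(\ell,R)&\text{in a taking state,}\\[2pt] \mathbb E\,H_{t+1}(\ell,R\oplus\rho_{t+1})&\text{in a waiting state,}\end{cases}\tag{1}$$
where the term with $C$ is absent for $\ell=1$. In a taking state with $\ell\ge2$ we have $C\le H\le V$, and $H<V$ if $t<n$.

Start at $(t_0,k,[k])$. In a taking state, list the best unlisted award and move to $(t,\ell-1,R^-)$. In a waiting state, observe the next arrival and move to $(t+1,\ell,R\oplus\rho_{t+1})$. This lists awards $a_1,\dots,a_k$ at times $\tau_1\le\dots\le\tau_k=n$.

Let $V^j,C^j,H^j$ be the quantities at the $j$th taking state, and let $\ell_j=k-j+1$. Then $C^j$ is the conditional expectation of $H^{j+1}$ at time $\tau_j$, and $\ell_jH^j=V^j+\ell_{j+1}C^j$. Hence
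$$h:=H_{t_0}(k,[k])=\frac1k\,\mathbb E\sum_{j=1}^ku(a_j).\tag{2}$$

Consider the following strategy $\sigma$:

- If some listed award is available, select the one that was listed first.
- Otherwise, pass.

The list depends only on the arrivals. If all agents play $\sigma$, each earns exactly $h$ in the rank game.

**Theorem 3.1.** *In the rank game, for every prize vector:*

1. *The strategy $\sigma$ guarantees $h$, up to a negligible error.*
2. *If all other agents play $\sigma$, no strategy earns more than $h$, up to a negligible error.*

The proof uses the following properties of $H$.

**Lemma 3.1.** *Uniformly over states and prize vectors:*

- *(a) In a waiting state $V\lesssim H$, and if $\ell\ge2$ then also $H\lesssim C$.*
- *(b) If $Q\succeq R$, then $H_t(\ell,R)\lesssim H_t(\ell,Q)$.*
- *(c) $H_t(\ell,R)\approx H_{t+1}(\ell,R)$.*
- *(d) Let $(t,\ell,R)$ be waiting, with $\ell\ge2$, and let $Q=R\oplus s$. At time $t+1$, every award in $Q$ has value $\lesssim C_{t+1}(\ell,Q)$, except possibly the best award of $Q$ if it is the new arrival.*

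Part (d) holds because an arrival can only improve the set of unlisted awards, and hence the continuation payoff, while it cannot noticeably raise the value of an old award. The full proof is an induction on $\ell$, given in Appendix A.

Call $a_j$ *fresh* if it arrives at time $\tau_j>t_0$ and is the first award listed in that round.

**Observation 3.1.** *Let $j<k$. If $a_j$ is not fresh, then $V^j\approx H^j\approx C^j$. In any case, every award other than $a_1,\dots,a_j$ has value $\lesssim C^j$ at time $\tau_j$.*

*Proof.* At time $t_0$ all these quantities are negligible. For the first award listed in a later round, both claims follow from Lemma 3.1(d). If $\tau_j=\tau_{j-1}$, induction gives $V^j\lesssim C^{j-1}=H^j$. Now $H^j$ averages $V^j$ and $C^j\le V^j$, with weight at least $\frac12$ on $C^j$. So $V^j\approx H^j\approx C^j$, and the remaining awards are worth at most $V^j$. ∎

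*Proof of Theorem 3.1.* We first note that short delays do not matter. If an event $A$ is determined by the play up to round $\tau_j+k$, then
$$\mathbb E[\mathbf 1_Au(a_j)]\approx\mathbb E[\mathbf 1_AV^j],\qquad \mathbb E[\mathbf 1_AH^{j+1}]\approx\mathbb E[\mathbf 1_AC^j].\tag{3}$$
Indeed, $u(a_j)$ and $H^{j+1}$ depend on the future only through the variables $\min(\rho_t,k+1)$. Replace these by $k+1$ for $\tau_j<t\le\tau_j+k$. This changes something with negligible probability. After the replacement, both quantities are conditionally independent of $A$, given the play up to round $\tau_j$.

*Part 1.* Let the agent play $\sigma$. Let $G_j$ be the event that she gets $a_j$, and $A_j$ the event that she gets none of $a_1,\dots,a_{j-1}$. Thus $A_j$ is the disjoint union of $G_j$ and $A_{j+1}$, and these two events are determined by round $\tau_j+k$. We claim that for $j<k$,
$$\mathbb E[\mathbf 1_{A_j}H^j]\lesssim\mathbb E[\mathbf 1_{G_j}V^j+\mathbf 1_{A_{j+1}}C^j].\tag{4}$$

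Where $a_j$ is not fresh, this follows from Observation 3.1. Suppose $a_j$ is fresh. For $j>1$ we may assume $\tau_j>\tau_{j-1}+k$, since a relevant arrival within $k$ rounds of $\tau_{j-1}$ has negligible probability. On $A_j$, the awards $a_1,\dots,a_{j-1}$ are then held by $j-1$ opponents when $a_j$ arrives. The agent selects $a_j$ and wins it with probability at least $1/\ell_j$. Since $V^j\ge C^j$, inequality (4) follows from (1).

Finally, $A_k=G_k$ and $H^k=u(a_k)$. Summing (4) and using (3) gives $h\lesssim\mathbb E\sum_j\mathbf 1_{G_j}u(a_j)$.

*Part 2.* Let the opponents play $\sigma$. While the agent is active, $\ell_j-1$ opponents select $a_j$ in round $s_j=\max(\tau_j,s_{j-1}+1)\le\tau_j+k$, where $s_0=0$. Now let $A_j$ be the event that she is active after round $s_{j-1}$, and let $P$ be her prize. We show by downward induction that $\mathbb E[\mathbf 1_{A_j}P]\lesssim\mathbb E[\mathbf 1_{A_j}H^j]$.

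For $j=k$ this holds because $a_k$ is the best award not held by an opponent. For $j<k$ she has three options on $A_j$.

- She takes an award in a round $t$ with $s_{j-1}<t<\tau_j$. If $t<t_0$, its value is negligible. Otherwise the state is waiting, and by Lemma 3.1(a) the value is $\lesssim$ the conditional expectation of $H^j$.
- She selects $a_j$ in round $s_j$. She gets it with probability $1/\ell_j$ and otherwise continues. By (3) and induction, this is worth $\lesssim H^j$.
- She passes in round $s_j$ or takes another award. Passing is worth $\lesssim C^j\le H^j$. By Observation 3.1, so is another award, unless a relevant award arrives in $(\tau_j,s_j]$, which has negligible probability.

The case $j=1$ is the assertion. ∎

### 3.2 Almost the Fair Share

**Theorem 3.2.** *For every $k$, all $n\ge n_0(k)$ and every prize vector, each agent can guarantee $(1-O(\ln^2k/k))\,\bar u$, both in the rank game and in the place game.*

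We may assume that $k$ is large. Call a listed award *bad* if its rank exceeds $k$, and let $W$ be the number of bad awards. Exactly $W$ of the top $k$ awards are unlisted. We first reduce the theorem to a bound on $\mathbb EW$.

**Lemma 3.2.** $h\ge(1-4\,\mathbb EW/k)\,\bar u$.

*Proof.* By (2), $k(\bar u-h)$ is the expected total prize of the unlisted awards. An award of rank $j>k/2$ has $u_j\le2\bar u$, so these awards contribute at most $2\bar u\,\mathbb EW$. It suffices to show that each award of rank $j\le k/2$ is unlisted with probability at most $2\,\mathbb EW/k$.

Let $B$ be the set of awards with ranks in $(k/2,k]$, and let $Y$ count those that arrive after award $j$. If $j$ is never listed, then nothing worse than $j$ is listed from its arrival on. So all bad awards are listed before $j$ arrives, and $W\ge Y+1$. Hence, for some $w$, the $w$th bad award is listed before $j$ arrives and $Y=w-1$.

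Condition on the true ranks of all arrivals up to the $w$th bad listing, and suppose that $j$ has not arrived. Let $M$ be the number of awards of $B\cup\{j\}$ that have not arrived. Then $Y$ is uniform on $\{0,\dots,M-1\}$. Summing over $w$ and indexing by position in the list,
$$\Pr[j\text{ is unlisted}]\le\sum_{i=1}^k\mathbb E\Big[\mathbf 1\{a_i\text{ is bad}\}\,\frac{\mathbf 1\{j\text{ arrives after }\tau_i\}}{M_i}\Big],$$
where $M_i$ is the value of $M$ at time $\tau_i$ and $0/0=0$.

Given the relative ranks up to $\tau_i$, whether $a_i$ is bad depends only on $X_{\tau_i}(k)$. So, given also that $a_i$ is bad, the members of $B\cup\{j\}$ are exchangeable with respect to having arrived. Their fractions in the display sum to at most $1$. Each therefore has conditional mean at most $1/(|B|+1)\le2/k$. ∎

An award is listed before time $n$ only if its value exceeds the continuation payoff. The next lemma bounds that payoff from below.

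**Lemma 3.3.** *Let $0<\theta\le1$, and let $Z_t$ count the awards that arrive after time $t$ and have value at least $\theta$ on arrival. Then $H_t(\ell,R)\gtrsim\theta\,\mathbb E\min(1,Z_t/\ell)$.*

*Proof.* We use induction on $\ell$. In a taking state, either $t=n$ and $Z_t=0$, or $H\ge C$ and the induction hypothesis applies.

From a waiting state, run the process until the first time $\tau>t$ at which the state is taking or an award counted by $Z_t$ arrives. If no such award arrives at $\tau$, the previous case applies there. If one does, then $V\ge\theta$ at time $\tau$. When the state is waiting or $\ell=1$, we get $H\gtrsim\theta$ from Lemma 3.1(a) or from (1). Otherwise
$$H\gtrsim\tfrac\theta\ell+\big(1-\tfrac1\ell\big)\theta\,\mathbb E\min\big(1,\tfrac{Z_\tau}{\ell-1}\big)=\theta\,\mathbb E\min\big(1,\tfrac{1+Z_\tau}\ell\big),$$
where the expectations are conditional on time $\tau$. Since $H$ is a martingale up to $\tau$, the claim follows. ∎

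**Lemma 3.4.** *If $u_k\ge k^{-3}$ and $n\ge n_0(k)$, then $\mathbb EW=O(L^2)$.*

*Proof.* For a time $t$, write
$$x=t/n,\qquad q=k\min(x,1-x),\qquad D=c\,(\sqrt{qL}+L).$$
Let $\mathcal E$ be the event that $|X_t(m)-mx|\le D$ for all $t$ and all $m\le2k$. For a large enough constant $c$, we have $\Pr[\mathcal E]\ge1-k^{-7}$. To see this, apply Bernstein's inequality at the times $\lfloor in/k\rfloor$, and interpolate using the monotonicity of $X_t(m)$ in $t$.

Consider a listing in state $(t,\ell,R)$, and let $r=\min R$. The listed award is bad with conditional probability $p=\Pr[X_t(k)<r]$, and $\mathbb EW$ is the expected sum of $p$ over the listings. The $r-1$ better awards seen so far are already listed, so
$$\ell\le k-r+1.\tag{5}$$

Suppose that $k(1-x)\ge1$. The best award has value at least $\frac12$ on arrival if it arrives after $\max(t,n/2)$. So Lemma 3.3 gives $V>C\ge k^{-3}$. On the other hand, $V\le\Pr[X_t(k)\ge r]\le kx$. Therefore
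$$x\ge k^{-4}\quad\text{and}\quad r\le kx+D.\tag{6}$$

Call the listing *risky* if $r>kx-D$. Every other listing has $p\le k^{-7}$. Choose a constant $c'$ such that $q\ge c'L$ implies $D\le q/20$. We distinguish three ranges of times.

*Late times: $k(1-x)<c'L$.* By (5), a risky listing has $\ell=O(L)$. So there are $O(L)$ of them.

*Early times: $kx<c'L$.* By (6), the listed award has relative rank $O(L)$ at some time after $k^{-4}n$. It is thus among the best $O(L)$ awards at time $\lceil k^{-4}n\rceil$, or it arrives later with relative rank $O(L)$. The expected number of such awards is $O(L^2)$.

*Middle times: $q\ge c'L$.* We first show that a risky listing has $p=O(D/q)$. Let $m=\lfloor k-2D/x\rfloor$. Then $mx+D<r$, so the listed award has rank at most $m$ with probability at most $k^{-7}$. Hence
$$V\le k^{-7}+(1-p)\,u_m.\tag{7}$$

Let $m'=m-\lceil2D/x\rceil$. Consider a later time, with parameters $x'$ and $D'$. Since $D/x$ is nonincreasing in $t$, we have $m'x'+D'\le mx'-D'$. So, on $\mathcal E$, a top-$m'$ award arriving at that time has relative rank at most $mx'-D'$. Any award with such a relative rank has value at least $\theta=(1-k^{-7})u_m$. Thus, on $\mathcal E$,
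$$Z_t\ge m'(1-x)-D\ge k(1-x)\big(1-O(D/q)\big).$$
By (5), $\ell-1\le k(1-x)(1+D/q)$. Lemma 3.3 now gives $C\gtrsim u_m(1-O(D/q))$. Combining this with $V>C$, (7) and $u_m\ge k^{-3}$ yields $p=O(D/q)$.

Next we count the risky listings. Split the middle times into $O(L)$ intervals, each on one side of $n/2$, such that within each interval $q$ lies in some range $[q_0,2q_0]$. Fix an interval. Let $x_0$ and $x_1\le2x_0$ be its extreme values of $x$, and let $D_0=O(\sqrt{q_0L})$ be its largest $D$.

Assume $\mathcal E$, and let $j$ be the rank of an award with a risky listing in this interval. Then $X_t(j)=r$, and $|r-kx|\le D$ by (6). Since $X_t(2k)>r$, we have $j<2k$, and so $|j-k|\le2D_0/x_0$. The number of awards in this window of ranks that arrive by the end of the interval is at most
$$(4D_0/x_0+1)\,x_1+2D_0=O(D_0).$$
So the interval contributes $O(D_0\cdot D_0/q_0)=O(L)$ to the sum of the $p$'s. The complement of $\mathcal E$ contributes at most $k^{-6}$ in expectation. Summing over the intervals completes the proof. ∎

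*Proof of Theorem 3.2.* Replace $u_j$ by $\max(u_j,k^{-3})$ for $j\le k$, and play $\sigma$ for the new vector. The replacement does not decrease $\bar u$, and it changes any payoff by at most $k^{-3}\le\bar u/k^2$. Now apply Theorem 3.1 and Lemmas 3.2 and 3.4. Since $\bar u\ge1/k$, the negligible errors are absorbed for $n\ge n_0(k)$. ∎

**Corollary 3.1.** *Let the awards be $y_1>\dots>y_n\ge0$, with $n\ge n_0(k)$. Suppose that the agents know these numbers, observe only relative ranks and assignments, and maximize their expected award. Then every Nash equilibrium has expected welfare at least $(1-O(\ln^2k/k))\sum_{j\le k}y_j$.*

*Proof.* Each agent can deviate to the strategy of Theorem 3.2 for the prizes $u_j=y_j/y_1$, $j\le k$. ∎

### 3.3 A Loss of Order $1/k$ Is Unavoidable

**Theorem 3.3.** *Let $u_j=1$ for $j\le k/2$, let $u_j=\frac12$ for $k/2<j<k$, and let $u_k=0$. For all large $k$ and $n\ge n_0(k)$, no strategy guarantees more than $(1-\Omega(1/k))\bar u$ in the place game.*

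*Proof.* Limits are taken as $n\to\infty$ and then $k\to\infty$, so $\bar u\to\frac34$. For $t=\lfloor yn/k\rfloor$, the Poisson limit of $X_t$ gives
$$V_t(1)\to g_1(y)=1-\tfrac12\big(e^{-y/2}+e^{-y}\big),$$
$$V_t(2)\to g_2(y)=1-\tfrac12\big((1+\tfrac y2)e^{-y/2}+(1+y)e^{-y}\big).$$
Both functions increase continuously from $0$ to $1$, and $g_2<g_1$ for $y>0$. Define $y_1<y_2$ by $g_i(y_i)=\frac34-\delta$. By continuity at $\delta=0$, we can fix $\delta>0$ so small that $2\delta<\frac{y_1}{2y_2}e^{-y_2}$. Let $t_i=\lfloor y_in/k\rfloor$.

The opponents begin with an opening phase. They pass until round $t_1$, in which they all select the best award so far, $a$. Then they pass again. If an award better than $a$ arrives by round $t_2$, the opening ends upon its arrival. Let $F$ be the event that none does. On $F$, they all select the second best award, $b$, in round $t_2$, and the opening ends after that round.

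Suppose the agent receives an award during the opening. Every award held by an opponent is then better than hers. The remaining opponents wait until round $n$ and take the best remaining awards. Her place is the minimum of $k$ and her rank, so her expected prize is the value of her award. This is at most $\max(V_{t_1}(1),V_{t_2}(2))\to\frac34-\delta$.

Otherwise, the rest of the game is finite and symmetric in the $k-1-\mathbf 1_F$ active agents. Such a game has a symmetric mixed equilibrium [12, Theorem 2], and the opponents play it. The holders of $a$ and $b$ receive at least $u(a)$ and $u(b)$. On $F$ the holder of $a$ is not last, so she receives at least $\frac12$ even if $a$ has rank $k$ or more. Their total expected prize is therefore at least
$$B=(\text{value of $a$ at the end of the opening})+\mathbf 1_F\big(V_{t_2}(2)+\tfrac\beta2\big),$$
where $\beta=\Pr[X_{t_2}(k-1)=0]\to e^{-y_2}$. The prizes sum to $k\bar u$, so the agent's conditional expected prize is at most
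$$Y=\frac{k\bar u-B}{k-1-\mathbf 1_F}=\bar u+\frac{(1+\mathbf 1_F)\bar u-B}k+O(k^{-2}).$$

The variable $Y$ depends only on the arrivals, and for large $k$ it always exceeds $\frac34-\frac\delta2$. Hence $\mathbb EY$ bounds her expected prize, whether or not she leaves during the opening. The value of $a$ is a martingale and $\Pr[F]=t_1/t_2$, so
$$k(\mathbb EY-\bar u)\to\delta+\tfrac{y_1}{y_2}\big(\delta-\tfrac12e^{-y_2}\big)<0.\qquad∎$$

## 4 Unknown Prizes

Every prize vector is a nonnegative combination of the vectors that pay $1$ to the top $m$ places. So the best fraction of the fair share that one strategy guarantees for all prize vectors in the place game is
$$\alpha(k,n)=\sup_{S_i}\ \inf_{S_{-i}}\ \min_{m\le k}\ \frac km\,\Pr[\text{agent $i$ finishes in the top $m$}].$$

**Theorem 4.1.** *For $n\ge n_0(k)$, we have $\alpha(k,n)=(1+o(1))/\ln k$.*

Throughout this section, $\delta=1/L$ and $x=t/n$.

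### 4.1 A Strategy for All Prizes

Call $v_t$ a *target* if $x\ge\delta$ and $\rho_t\le xk^x$. The *sweep* selects every target on arrival and otherwise passes until the end.

Fix $m\in[L^5,k]$, and define $x_m$ by $k^{x_m}=(1-\delta)m$. The events that $v_t$ is a target are independent. For large $n$, the expected number of targets with $x\le x_m$ is
$$\int_\delta^{x_m}\big(k^x-O(1/x)\big)\,dx=(1-o(1))\,m/L.$$
By Chebyshev's inequality, with probability $1-o(1)$ there are at least $b$ of them, for some integer $b=(1-o(1))m/L$.

Such a target lies outside the top $m$ only if $X_t(m)<(1-\delta)mx$. This has conditional probability at most $e^{-\delta^2mx/2}\le e^{-L^2/2}$. So, with probability $1-o(1)$, the first $b$ targets exist and all have rank at most $m$.

Fix such an arrival order. Each target that the agent loses removes an opponent. She therefore wins one of these targets with probability at least
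$$1-\prod_{i=1}^b\Big(1-\frac1{k-i+1}\Big)=\frac bk.$$
Thus the sweep guarantees a top-$m$ finish with probability $(1-o(1))m/(kL)$, uniformly in $m\ge L^5$.

To cover smaller $m$, consider each power of two $m'\le L^5$. With probability $4/L$, play the strategy of Theorem 3.2 for the top-$m'$ prize vector, which guarantees at least $m'/(2k)$. Taking $m'\in(m/2,m]$ gives a top-$m$ finish with probability at least $m/(kL)$. These strategies use total probability $O(\ln L/L)=o(1)$, and the sweep receives the rest. Hence $\alpha\ge(1-o(1))/L$.

### 4.2 A Matching Upper Bound

Define the *score* of $v_t$ as $z_t=(\rho_t-L^4)/x$ if $x>k^{-3}$, and $z_t=\infty$ otherwise. For $j\ge0$,
$$\Pr[z_t\le j]\le\frac jn+\frac{L^4}t\,\mathbf 1\{x>k^{-3}\},\tag{8}$$
and the last terms sum over $t$ to at most $4L^5$. Let $K=k/L$, and call an award *contested* if its score is at most $K$. By a Chernoff bound, fewer than $2K$ awards are contested, except with probability $O(k^{-2})$.

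For a cutoff $j\in[L^7,K]$, define the profile $S^j$ as follows. In round $t\le n$, each active opponent independently

- selects $v_t$ if $z_t\le j$;
- selects $v_t$ with probability $L^2/k$ if $j<z_t\le K$;
- passes in all other cases.

Let $m=\lfloor j/(1+\delta)\rfloor$. With probability $1-O(k^{-2})$, every top-$m$ award has score at most $j$. Indeed, one of them arrives by time $n/k^3$ with probability at most $k^{-2}$. Given that a particular one arrives at a later time $t$, Bernstein's inequality gives $\rho_t\le(1+\delta)mx+L^4$ except with probability $e^{-\Omega(L^3)}$.

On these events, all top-$m$ awards are assigned on arrival. So the agent can finish in the top $m$ only by winning, on arrival, an award of score at most $j$.

**A reference run.** Fix the agent's strategy. Run it in an auxiliary game in which every contested award goes, on arrival, to a uniformly random active opponent, and the opponents receive nothing else. A *bid* is a selection by the agent of a contested award in its arrival round. Stop the run when she makes any other selection, when $\lceil2K\rceil$ contested awards have arrived, or after round $n$. This run does not depend on $j$.

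Under $S^j$, if a contested award goes to an opponent, then it goes to a uniformly random one, and the agent observes nothing else about the opponents' selections. So we can couple the real play to follow the reference run until she receives an award or some contested award is selected by no opponent. The latter happens during the run with probability at most $k(1-L^2/k)^{k/2}=O(k^{-2})$.

In the real play, a bid with score at most $j$ wins with probability at most $1/(k-2K)$. By Jensen's inequality, a bid with score above $j$ wins with probability at least $1/(1+L^2)$.

Let $T(j)$ be the round of the $\lceil L^4\rceil$th bid with score above $j$, or the last round of the run if there is no such bid. Let $b(j)$ be the number of bids up to and including round $T(j)$. The agent loses $\lceil L^4\rceil$ bids with score above $j$ with probability $O(k^{-2})$. Therefore, under $S^j$,
$$\Pr[\text{she finishes in the top }m]\le\frac{\mathbb E\,b(j)}{k-2K}+O(k^{-2}).\tag{9}$$

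**Choosing the cutoff.** Let $j_i=L^7(1+\delta)^i$ for $i=0,\dots,I$, where $I$ is maximal subject to $j_I\le K$. Then $\delta(I+1)=(1-o(1))L$. Put $T_i=T(j_i)$ and $b_i=b(j_i)$, with $T_{-1}=b_{-1}=0$. The $T_i$ are nondecreasing stopping times.

At most $\lceil L^4\rceil$ of the bids in $(T_{i-1},T_i]$ have score above $j_i$. The others are on arrivals of score at most $j_i$. By (8) and optional stopping,
$$\mathbb E[b_i-b_{i-1}]\le j_i\,\frac{\mathbb E[T_i-T_{i-1}]}n+O(L^5).$$
Divide by $j_i$ and sum over $i$. Summation by parts gives
$$\frac\delta{1+\delta}\sum_{i=0}^I\frac{\mathbb Eb_i}{j_i}\le\sum_{i=0}^I\frac{\mathbb E[b_i-b_{i-1}]}{j_i}\le1+O\Big(\frac{L^5}{\delta L^7}\Big)=1+o(1).$$
Hence some $i$ has $\mathbb Eb_i\le(1+o(1))j_i/L$. By (9), against $S^{j_i}$ the agent finishes in the top $m$ with probability at most $(1+o(1))m/(kL)$. This completes the proof of Theorem 4.1. ∎

## 5 Discussion and Future Directions

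An agent who knows the prizes can guarantee almost her fair share, whatever the prizes are. Asking one strategy to serve all prize vectors costs a factor of $\ln k$. Several questions remain open.

- The bounds on the relative loss in Theorems 3.2 and 3.3 differ by a factor of $\ln^2k$. Is the worst-case loss $\Theta(1/k)$?
- Our proof of Theorem 3.2 needs $n$ to be large in terms of $k$ and gives no polynomial bound. What can be guaranteed when $n=O(k)$?
- The upper bound in Theorem 4.1 uses the fact that unsuccessful selections are hidden. Does it survive if they are public?
- For which prize vectors can the exact fair share be guaranteed in the place game?

## A Proof of Lemma 3.1

We use induction on $\ell$. For $\ell=1$, the payoff $H_t(1,R)$ is the expected prize of the best award that is in $R$ or has yet to arrive. This gives $H\ge V$, and hence (a). Part (b) follows by coupling the arrivals. Part (c) holds in every waiting state, for every $\ell$, because $R\oplus\rho_{t+1}=R$ except with negligible probability.

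Let $\ell\ge2$, and assume the lemma for $\ell-1$.

**Part (d).** Every award in question has relative rank at least $\min R$, so its value is $\lesssim V_t(R)$. The state is waiting and $Q^-\succeq R^-$. By (b) and (c) for $\ell-1$,
$$V_t(R)\le H_t(\ell-1,R^-)\lesssim H_{t+1}(\ell-1,Q^-)=C_{t+1}(\ell,Q).$$

**Part (a), first inequality.** Run the process from the waiting state until it first reaches a taking state, at time $\tau$. By (d), the award that was best in $R$ then has value $\lesssim C\le H$. Its value and $H$ are both martingales up to $\tau$. Taking expectations gives $V_t(R)\lesssim H_t(\ell,R)$.

**Part (a), second inequality.** Let $(t,\ell,R)$ be waiting. Then $(t,\ell-1,R^-)$ is waiting too. Otherwise we would have
$$C_t(\ell,R)=H_t(\ell-1,R^-)<V_t(R^-)\le V_t(R),$$
contradicting that $(t,\ell,R)$ is waiting. Put $Q=R\oplus\rho_{t+1}$ and $Q'=R^-\oplus\rho_{t+1}$. Then
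$$H_t(\ell,R)-C_t(\ell,R)=\mathbb E\big[H_{t+1}(\ell,Q)-H_{t+1}(\ell-1,Q')\big].\tag{10}$$
Recall that $Q'\succeq Q^-$, with equality if $v_{t+1}$ is not relevant.

We claim that the difference inside the expectation is $\lesssim0$ whenever $(t+1,\ell,Q)$ is taking. We omit the time index $t+1$, and write $v=V(Q)$ and $c=H(\ell-1,Q^-)$, so that $v\ge c$.

1. Suppose $Q$ is empty or its best award is not the new arrival. Then $v\lesssim c$ by (d), so $H(\ell,Q)\lesssim c\lesssim H(\ell-1,Q')$.

2. Suppose the new arrival is the best award of $Q$, and hence of $Q'$. If $\ell=2$ or $(\ell-1,Q')$ is waiting, then $H(\ell-1,Q')\gtrsim v\ge H(\ell,Q)$.

3. In the remaining case, $\ell\ge3$, the state $(\ell-1,Q')$ is taking, and $(Q')^-=(Q^-)^-$. Let $c'=H(\ell-2,(Q^-)^-)$. We first show that $c\lesssim c'$. If $(\ell-1,Q^-)$ is waiting, this is (a) for $\ell-1$. If it is taking, then $c$ averages $V(Q^-)$ and $c'$, with weight at least $\frac12$ on $c'$, and $V(Q^-)\lesssim c$ by (d). So again $c\lesssim c'$. Using $v\ge c$, we conclude that
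$$H(\ell-1,Q')=\tfrac v{\ell-1}+\big(1-\tfrac1{\ell-1}\big)c'\gtrsim\tfrac v\ell+\big(1-\tfrac1\ell\big)c=H(\ell,Q).$$

This proves the claim. Let $\varepsilon$ be a negligible bound on the errors in the claim and in (b) for $\ell-1$. Let $\Delta_t$ be the maximum of $\varepsilon$ and of $H-C$ over the waiting states $(t,\ell,\cdot)$, so that $\Delta_n=\varepsilon$.

If $(t+1,\ell,Q)$ is waiting, the difference in (10) is at most $\Delta_{t+1}+\varepsilon\,\mathbf 1\{\rho_{t+1}\le k\}$. If it is taking, the difference is at most $\varepsilon$. Hence $\Delta_t\le\Delta_{t+1}+\varepsilon k/(t+1)$. It follows that $\Delta_t\le\varepsilon(1+k\ln n)$, which is negligible.

**Part (b).** Run the processes from $R$ and $Q$ with the same arrivals, until at least one of them is in a taking state. Both payoffs are martingales up to that time, and the order $\succeq$ is preserved. So it suffices to treat the case where at least one of the two states is taking. We have $V(R)\le V(Q)$, and $C(R)\lesssim C(Q)$ by induction.

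- If both states are taking, the claim follows from (1).
- If only $Q$ is taking, then (a) gives $H(R)\lesssim C(R)\lesssim C(Q)\le H(Q)$.
- If only $R$ is taking, then (a) gives $H(R)\le V(R)\le V(Q)\lesssim H(Q)$.

**Part (c).** It remains to treat a state that is taking at time $t$. We have $V_t\approx V_{t+1}$, and $C_t\approx C_{t+1}$ by induction. If the state is also taking at $t+1$, the claim follows from (1). If it is waiting at $t+1$, then (a) gives
$$C_t\le H_t\le V_t\approx V_{t+1}\lesssim H_{t+1}\lesssim C_{t+1}\approx C_t,$$
so $H_t\approx H_{t+1}$.

Each step of the induction multiplies the error by at most $\ln n$ times a constant depending on $k$. There are $k$ steps, so all errors remain negligible. ∎
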